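\documentclass{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\dCov}{dCov}
\DeclareMathOperator{\dCor}{dCor}
\DeclareMathOperator{\dCovV}{dCovV}
\DeclareMathOperator{\dCovU}{dCovU}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title[Distance covariance and mutual information]{The maximum distance covariance at a given mutual information}
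\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The maximum distance covariance of two random vectors is determined under a constraint on their mutual information $I$ and constraints on their standard deviations or support diameters. When the constraints are positive, the only maximizers in any dimension are pairs of correlated fair coins. In particular $\dCov^2(X,Y)\leq 2\sigma(X)\sigma(Y)I(X;Y)$ whenever the second moments are finite, and neither the constant nor the order of the moments can be lowered. An explicit exponential tail bound is deduced for a normalized sample distance covariance of independent random vectors. It requires no moment assumptions, and at each fixed threshold in $(0,1)$ fair coins attain it up to a factor polynomial in the sample size. The same worst-case exponent is established for the unbiased estimator under a smaller normalization suited to high dimensions. A sharp bound in terms of the standard deviations and the strong mixing coefficient is also obtained.
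\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Mutual information and distance covariance are two of the most widely used measures of dependence between random vectors $X$ and $Y$. Both vanish exactly under independence. The mutual information $I(X;Y)$ is the relative entropy of the joint law with respect to the product of the marginals. Its values have an operational meaning but are hard to estimate. The distance covariance of Sz\'ekely, Rizzo, and Bakirov \cite{SRB07} is easy to estimate, but it is less clear what a given positive value means. It is the nonnegative square root of
\begin{equation}
\label{eq:dcov}
    \dCov^2(X,Y)=\E[\hat a(X,X')\,\hat b(Y,Y')],
\end{equation}
where $(X',Y')$ is an independent copy of $(X,Y)$, the kernels $a$ and $b$ are the Euclidean distances, and
\[
    \hat a(x,x')=a(x,x')-\E a(x,X')-\E a(X,x')+\E a(X,X')
\]
is the double-centered version of $a$, with $\hat b$ defined likewise \cite{SR09,Lyo13}.

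One way to give meaning to its values is to find how large they can be. \c{C}amk{\i}ran \cite{Cam23} proved that the maximum of $\dCov(X,Y)$ over supports of diameters at most $\mathcal A$ and $\mathcal B$ is $\frac12\sqrt{\mathcal{AB}}$, and proposed the quotient $J(X,Y)$ of distance covariance by this maximum as a normalized measure of dependence. Edelmann, Richards, and Vogel \cite{ERV20} showed that $\dCov(X,X)\leq\sigma(X)$, where $\sigma^2(X)=\E|X-\E X|^2$, whence $\dCov(X,Y)\leq\sqrt{\sigma(X)\sigma(Y)}$. Both bounds are attained by two copies of one fair coin. They explain the top of the scale and say nothing about the values below it.

Two questions arise about these intermediate values. How much information must $X$ and $Y$ share to have a given distance covariance? And how likely can a sample be to show that value when they share none? We show that both are answered by the function
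\[
    \psi(t)=\frac{1+t}{2}\log(1+t)+\frac{1-t}{2}\log(1-t),\qquad 0\leq t\leq1,
\]
which increases from $0$ to $\log 2$. Write $\theta(R)=\psi^{-1}(\min\{R,\log2\})$ for $0\leq R\leq\infty$. Call $(X,Y)$ a \emph{binary symmetric pair} with parameter $t$ if each vector is uniform on two points and these points can be labeled $0$ and $1$ so that the labels of $X$ and $Y$ agree with probability $(1+t)/2$. Such a pair has mutual information $\psi(t)$.

We use two measures of spread,
\[
    \omega(X)=\min\Big\{\sigma(X),\ \tfrac12\diam(\supp X)\Big\},
    \qquad
    s(X)=\sup_{x\in\supp X}\sqrt{\var|X-x|}.
\]
The triangle inequality gives $\var|X-x|\leq\frac12\E|X-X'|^2=\sigma^2(X)$, and a variable with values in $[0,\mathcal A]$ has variance at most $\mathcal A^2/4$. Hence $s(X)\leq\omega(X)$. The gap can be large: a standard normal vector in $\mathbb R^N$ has $\omega(X)=\sqrt N$, while $s(X)\leq1$ by the Gaussian Poincar\'e inequality.

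\begin{theorem}
\label{thm:main}
If $X$ and $Y$ have finite second moments then
\begin{equation}
\label{ineq:main}
    \dCov(X,Y)\leq\theta\big(I(X;Y)\big)\sqrt{s(X)s(Y)}.
\end{equation}
For $u,v>0$ and $0<R\leq\infty$ let $\mathscr C(u,v,R)$ be the class of pairs with $\omega(X)\leq u$, $\omega(Y)\leq v$, and $I(X;Y)\leq R$. Then
\[
    \max_{(X,Y)\in\mathscr C(u,v,R)}\dCov(X,Y)=\theta(R)\sqrt{uv}.
\]
The maximizers are exactly the binary symmetric pairs with parameter $\theta(R)$ and support diameters $2u$ and $2v$.
\end{theorem}

The case $R=\infty$ recovers the bounds of \cite{Cam23} and \cite{ERV20}. Since $\psi(t)\geq t^2/2$, the theorem implies
\begin{equation}
\label{ineq:pinsker}
    \dCov^2(X,Y)\leq 2\,\sigma(X)\sigma(Y)\,I(X;Y).
\end{equation}
No inequality of this form holds for the product-moment covariance (Example~\ref{ex:rare}).

For the second question, set
\begin{equation}
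\label{eq:K}
    K(X,Y)=\frac{\dCov(X,Y)}{\sqrt{\omega(X)\omega(Y)}}.
\end{equation}
Given an i.i.d.\ sample of size $n$ from $(X,Y)$, let $(X_n,Y_n)$ follow its empirical law. The usual sample distance covariance is $\dCovV_n=\dCov(X_n,Y_n)$, and we write $\dCovU_n^2$ for the unbiased estimator of \cite{SR14}. Define
\[
    K_n=K(X_n,Y_n),\qquad T_n=\frac{\dCovU^2_n}{s(X_n)s(Y_n)}.
\]
These quotients are taken to be zero when their denominators vanish.

\begin{theorem}
\label{thm:sample}
Let $X$ and $Y$ be independent, with no moment assumptions. Let $n\geq2$ and $\lambda_n=1+(3+2\log n)/n$. For $0<t\leq1$,
\begin{equation}
\label{ineq:tail}
    \Pr\left(K_n^2\geq\lambda_n\Big(t^2+\frac{5+4\log(1+nt^2)}{n}\Big)\right)\leq e^{-n\psi(t)}.
\end{equation}
For each fixed $0<t<1$,
\begin{equation}
\label{eq:exponent}
    \sup_{X\ind Y}\Pr(K_n\geq t)=e^{-n\psi(t)+O(\log n)},
\end{equation}
where the supremum is over all independent pairs of all dimensions.
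\end{theorem}

\begin{theorem}
\label{thm:unbiased}
For each fixed $0<t<1$, with the supremum taken over the same pairs,
\[
    \sup_{X\ind Y}\Pr(T_n\geq t^2)=e^{-n\psi(t)+o(n)}.
\]
\end{theorem}

The upper bounds in both theorems are proved for the permutation distribution of an arbitrary data set. They therefore also bound permutation $p$-values.

The customary way to compare a kernel distance with relative entropy is to bound it by total variation \cite{SGF10} and apply Pinsker's inequality. This requires a bounded kernel, and the weighted Pinsker inequalities of \cite{BV05} require exponential moments. Passing through total variation also loses the function $\psi$. A binary symmetric pair with parameter $t$ lies at $L^1$ distance $t$ from independence, and the best bound on relative entropy at that distance is $t^2/2+t^4/36+O(t^6)$ \cite{FHT03}, whereas $\psi(t)=t^2/2+t^4/12+O(t^6)$.

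Under independence, two-point marginals are known to be least favorable for the limiting distribution of the distance covariance test at the usual fixed levels \cite[Theorem~6]{SRB07}. Approximations to the null distribution are studied in \cite{Ede26}. Exponential inequalities are available under exponential moment conditions \cite{LZZ12} and for permuted U-statistics \cite{KBW22}, in both cases with unspecified constants in the exponent. We know of no earlier determination of the optimal exponent.

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof-main}. Section~\ref{sec:normalized} treats the measure $K$ and gives the bound under strong mixing. Theorems~\ref{thm:sample} and~\ref{thm:unbiased} are proved in Sections~\ref{sec:sample} and~\ref{sec:unbiased}. Throughout, logarithms are natural, primes denote independent copies, and $D(\cdot\,\|\,\cdot)$ is relative entropy. We write $|\cdot|$ for a Euclidean or Hilbert norm and $\|\cdot\|$ for the Frobenius norm.

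\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Since $\psi''(t)=1/(1-t^2)$, we have
\[
    G(q):=\psi(\sqrt q)=\sum_{k\geq1}\frac{q^k}{2k(2k-1)},\qquad 0\leq q\leq1.
\]
Thus $G$ is increasing and convex, and $G(q+q_0)>G(q)+G(q_0)$ when $q,q_0>0$ and $q+q_0\leq1$. It follows that $\theta^2$ is continuous, nondecreasing, and concave. The series also gives
\begin{equation}
\label{eq:G}
    2G'(q)+4qG''(q)=\frac1{1-q}.
\end{equation}

The first lemma bounds the variance of a conditional mean. For real-valued $U$ it amounts to a familiar property of the binary entropy function. We need it in Hilbert space with no loss in the constant.

\begin{lemma}
\label{lem:hilbert}
Let $U$ be a measurable function of $X$ with values in the closed unit ball of a separable Hilbert space. If $I(X;Y)\leq R$ then
\[
    \E\big|\E[U\mid Y]-\E U\big|^2\leq\theta(R)^2.
\]
If $R>0$ and equality holds, then $\E U=0$.
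\end{lemma}

\begin{proof}
Put $M=\E[U\mid Y]$ and $m=\E U$. We first show that
\begin{equation}
\label{ineq:potential}
    I(X;Y)\geq\E G(|M|^2)-G(|m|^2).
\end{equation}
We may assume that $I(X;Y)<\infty$. By scaling $U$ and using the continuity of $G$, we may also assume that $\sup|U|<1$.

Let $\mu$ be the law of $X$ and let $P$ be a probability measure with density $L$ relative to $\mu$. For $0\leq z\leq1$ set
\[
    L_z=1+z(L-1),\qquad \delta=\int(L-1)U\,d\mu,\qquad m_z=\int L_zU\,d\mu=m+z\delta.
\]
Taylor's formula for $x\log x$ and Tonelli's theorem give
\[
    D(P\,\|\,\mu)=\int_0^1(1-z)\Lambda(z)\,dz,\qquad \Lambda(z):=\int\frac{(L-1)^2}{L_z}\,d\mu.
\]
As $\delta=\int(L-1)(U-m_z)\,d\mu$, the Cauchy--Schwarz inequality yields, for $z<1$,
\[
    |\delta|^2\leq\Lambda(z)\int L_z|U-m_z|^2\,d\mu\leq\Lambda(z)\,(1-|m_z|^2).
\]
By \eqref{eq:G} and $G''\geq0$,
\[
    \frac{d^2}{dz^2}G(|m_z|^2)=2G'(|m_z|^2)|\delta|^2+4G''(|m_z|^2)\langle m_z,\delta\rangle^2
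    \leq\frac{|\delta|^2}{1-|m_z|^2}\leq\Lambda(z).
\]
Multiplying by $1-z$ and integrating, we obtain
\[
    D(P\,\|\,\mu)\geq G(|m+\delta|^2)-G(|m|^2)-2G'(|m|^2)\langle m,\delta\rangle.
\]
Take for $P$ the conditional law of $X$ given $Y$, so that $\delta=M-m$, and average over $Y$. The last term has mean zero, and \eqref{ineq:potential} follows.

Now let $q=\E|M-m|^2$ and $q_0=|m|^2$, so that $q+q_0=\E|M|^2\leq1$. By \eqref{ineq:potential} and Jensen's inequality,
\[
    R\geq G(q+q_0)-G(q_0)\geq G(q).
\]
Hence $q\leq\theta(R)^2$. Suppose $q=\theta(R)^2>0$. If $q=1$ then $q_0=0$. Otherwise $G(q)=R$, and the strict superadditivity of $G$ again gives $q_0=0$.
\end{proof}

Applying Lemma~\ref{lem:hilbert} to one vector would give one factor $\theta$ in a bound for $\dCov^2$, and we need two. We obtain them by conditioning on $Y$ from one observation and on $X'$ from the other. The argument works for general kernels.

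\begin{lemma}
\label{lem:kernels}
Let $a$ and $b$ be symmetric measurable kernels such that $a(X,X')$ and $b(Y,Y')$ are square integrable. Suppose that $\var a(x,X)\leq u^2$ and $\var b(y,Y)\leq v^2$ for almost all $x$ and $y$ under the marginal laws, where $u,v\geq0$. Then
\[
    \big|\E[\hat a(X,X')\hat b(Y,Y')]\big|\leq uv\,\theta\big(I(X;Y)\big)^2.
\]
\end{lemma}

\begin{proof}
Define
\[
    F_a(y,x')=\E[\hat a(X,x')\mid Y=y],\qquad F_b(y,x')=\E[\hat b(y,Y')\mid X'=x'].
\]
Given $(Y,X')$, the vectors $X$ and $Y'$ are independent. The conditional law of $X$ depends only on $Y$, and that of $Y'$ only on $X'$. Therefore
\begin{equation}
\label{ineq:cross}
\begin{split}
    \big|\E[\hat a(X,X')\hat b(Y,Y')]\big|&=\big|\E[F_a(Y,X')F_b(Y,X')]\big|\\
    &\leq\sqrt{\E F_a(Y,X')^2\;\E F_b(Y,X')^2}.
\end{split}
\end{equation}
Let $\mu$ be the law of $X$ and put
\[
    U_x=a(x,\cdot)-\E a(x,X')\in L^2(\mu).
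\]
Then $|U_X|\leq u$ a.s.\ and $\hat a(x,\cdot)=U_x-\E U_X$. Since $X'$ is independent of $Y$, Lemma~\ref{lem:hilbert} gives
\begin{equation}
\label{ineq:one-side}
    \E F_a(Y,X')^2=\E\big|\E[U_X\mid Y]-\E U_X\big|^2\leq u^2\,\theta\big(I(X;Y)\big)^2.
\end{equation}
The same argument applies to $F_b$ with the roles of the two vectors exchanged.
\end{proof}

Suppose that $X$ and $Y$ each take two values, at distances $\mathcal A$ and $\mathcal B$, and let $\xi,\eta\in\{0,1\}$ be their labels. Then $\hat a(X,X')=-2\mathcal A(\xi-\E\xi)(\xi'-\E\xi)$ for the distance kernel, and similarly for $Y$. Thus
\begin{equation}
\label{eq:binary}
    \dCov^2(X,Y)=4\mathcal{AB}\cov(\xi,\eta)^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inequality \eqref{ineq:main} is Lemma~\ref{lem:kernels} for the distance kernels. As $s\leq\omega$, it bounds $\dCov$ by $\theta(R)\sqrt{uv}$ on $\mathscr C(u,v,R)$. A binary symmetric pair with parameter $\theta(R)$ and diameters $2u,2v$ belongs to this class and has $\cov(\xi,\eta)=\theta(R)/4$. By \eqref{eq:binary} it attains the bound.

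Now let $(X,Y)$ be any maximizer. By \eqref{ineq:cross} and \eqref{ineq:one-side} we must have $s(X)=\omega(X)=u$ and $\E F_a(Y,X')^2=u^2\theta(R)^2$. The equality statement of Lemma~\ref{lem:hilbert} gives $\E U_X=0$. This means that the continuous function $g(x)=\E|x-X|$ is constant on $\supp X$. Since $|x-\E X|\leq g(x)$, the support is compact. Hence $\var|X-x_0|=u^2$ for some $x_0\in\supp X$.

Suppose first that $\diam(\supp X)=2u$. Then $|X-x_0|$ takes the values $0$ and $2u$ with probability $1/2$ each, so $g(x_0)=u$. Any other point $x_1$ of the support satisfies
\[
    u=g(x_1)=u+\E\big[|X-x_1|\,\mathbf 1_{\{X\neq x_0\}}\big].
\]
Thus $X$ takes only the values $x_0$ and $x_1$.

Suppose next that $\sigma(X)=u$. The identity
\[
    \var|X-x_0|=\sigma^2(X)+|\E X-x_0|^2-g(x_0)^2
\]
shows that $\E|X-x_0|=|\E(X-x_0)|$. So $X$ lies on a ray from $x_0$, and its support lies in a segment $[x_0,x_1]$ with $x_1\in\supp X$. If the open segment had positive probability, the convex function $g$ would lie strictly below its chord at every interior point, although $g$ is constant on the support. Again $X$ takes only two values.

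In both cases $g(x_0)=g(x_1)$ makes the two values equally likely, and $\omega(X)=u$ puts them at distance $2u$. The same holds for $Y$ with $v$ in place of $u$. A $2\times2$ table with uniform marginals is binary symmetric, and \eqref{eq:binary} identifies its parameter as $\theta(R)$.
\end{proof}

\section{Normalized measure and strong mixing}
\label{sec:normalized}

The quotient $K$ in \eqref{eq:K} keeps the properties that \cite{Cam23} establishes for $J$, by essentially the same arguments. It applies to unbounded vectors, and each of its values certifies an amount of mutual information.

\begin{proposition}
For random vectors with finite second moments the following hold.
\begin{enumerate}[label=(\roman*)]
    \item $K(X,Y)$ is at most the distance correlation $\dCor(X,Y)$. It is at least $J(X,Y)$ if $X$ and $Y$ are bounded.
    \item $K$ is symmetric, is invariant under similarities of either argument, and vanishes exactly under independence.
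    \item $K(X+Z,Y+W)\leq K(X,Y)+K(Z,W)$ if $(X,Y)\ind(Z,W)$.
    \item $I(X;Y)\geq\psi(K(X,Y))$, with equality exactly for independent pairs and binary symmetric pairs.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from $\dCov(X,X)\leq\omega(X)\leq\frac12\diam(\supp X)$, and (ii) from the corresponding properties of distance covariance. Adding an independent vector decreases neither $\sigma$ nor the diameter of the support, so $\omega(X+Z)\geq\max\{\omega(X),\omega(Z)\}$, and likewise for $Y+W$. Part (iii) then follows from
\[
    \dCov(X+Z,Y+W)\leq\dCov(X,Y)+\dCov(Z,W),
\]
which is \cite[Theorem~3(iii)]{SR09}. Part (iv) restates Theorem~\ref{thm:main}.
\end{proof}

Binary symmetric pairs with $t\to0$ show that the constant $2$ in \eqref{ineq:pinsker} is optimal. The next example shows that the order of the moments is optimal too.

\begin{example}
\label{ex:rare}
Let $X=Y$ be Bernoulli with mean $p\to0$. Then $I(X;Y)\sim p\log(1/p)$, while the product-moment correlation and the distance correlation both equal $1$. Neither coefficient alone, therefore, gives a positive lower bound on mutual information. Moreover, for $1\leq q<2$, equation \eqref{eq:binary} gives
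\[
    \frac{\dCov^2(X,Y)}{(\E|X|^q)^{1/q}(\E|Y|^q)^{1/q}\,I(X;Y)}\sim\frac{4p^{1-2/q}}{\log(1/p)}\to\infty.
\]
So \eqref{ineq:pinsker} fails, whatever the constant, if $L^q$ norms replace the standard deviations.
\end{example}

The conditioning in \eqref{ineq:cross} also solves the extremal problem for the strong mixing coefficient
\[
    \alpha(X,Y)=\sup_{E,F}\big|\Pr(X\in E,\,Y\in F)-\Pr(X\in E)\Pr(Y\in F)\big|.
\]

\begin{proposition}
If $X$ and $Y$ have finite second moments then
\[
    \dCov^2(X,Y)\leq4\,\alpha(X,Y)\,\sigma(X)\sigma(Y).
\]
Equality is attained for every value of $\alpha$ in $(0,1/4]$ and all positive standard deviations.
\end{proposition}

\begin{proof}
Since $\E F_a(y,X')=0$, we have
\[
    \E F_a(Y,X')^2=\tfrac12\E\big(F_a(Y,X')-F_a(Y,X'')\big)^2.
\]
Fix $x',x''$ and let $h(x)=|x-x'|-|x-x''|$. Then $|h|\leq|x'-x''|$ and
\[
    F_a(Y,x')-F_a(Y,x'')=\E[h(X)\mid Y]-\E h(X).
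\]
Functions of $X$ and of $Y$ bounded in absolute value by $1$ have covariance at most $4\alpha(X,Y)$ \cite{Ibr62}. Consequently
\[
    \var\E[h(X)\mid Y]=\cov\big(h(X),\E[h(X)\mid Y]\big)\leq4\alpha(X,Y)|x'-x''|^2.
\]
Averaging gives $\E F_a(Y,X')^2\leq4\alpha(X,Y)\sigma^2(X)$. The analogous bound for $F_b$ and \eqref{ineq:cross} prove the inequality. If $X$ and $Y$ are positive multiples of one Bernoulli variable with mean $p$, then $\alpha(X,Y)=p(1-p)$ and equality follows from \eqref{eq:binary}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}
\label{sec:sample}

Under independence, the law of the sample is unchanged when its $y$-values are permuted at random, and the denominators of $K_n$ and $T_n$ do not depend on the pairing. For the upper bounds we may therefore fix points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ and consider the sample $(x_i,y_{\tau(i)})_{i\leq n}$ for a uniform permutation $\tau$.

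Following Marton \cite{Mar86}, we bound the probability of an event by studying the law conditioned on it. So let $\tau$ have an arbitrary law $Q$, and write $D(Q)$ for its relative entropy with respect to the uniform law. If $Q$ is the uniform law conditioned on an event of probability $p$, then $D(Q)=\log(1/p)$.

We reveal $\tau$ in a random order, as in Radhakrishnan's proof of Br\'egman's theorem \cite{Rad97}. Let $i_1,\dots,i_n$ be a uniform ordering of $\{1,\dots,n\}$ independent of $\tau$, and put $Z_k=(i_k,\tau(i_k))$. The sequence $Z_1,\dots,Z_n$ is exchangeable. For $0\leq k<n$ let $\F_k$ be generated by $Z_1,\dots,Z_k$, and let $\pi_k$ be the conditional law of $Z_{k+1}$ given $\F_k$.

Each marginal of $\pi_k$ is uniform on the $n-k$ indices not yet used in that coordinate, because $\tau$ maps one unused set onto the other. Let $\rho_k$ be the product of these marginals, and write $I(\pi_k)=D(\pi_k\,\|\,\rho_k)$. When $Q$ is uniform, the conditional law of $Z_{k+1}$ is $\rho_k$. The sequence $(Z_k)$ is a bijective function of $\tau$ and the ordering, so the chain rule gives
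\begin{equation}
\label{eq:chain}
    \sum_{k=0}^{n-1}\E I(\pi_k)=D(Q).
\end{equation}

By Schoenberg's theorem \cite{Sch38}, the square root of Euclidean distance embeds isometrically in Hilbert space. Choose $f_i,h_i\in\mathbb R^n$ with
\[
    |f_i-f_j|^2=2|x_i-x_j|,\qquad |h_i-h_j|^2=2|y_i-y_j|.
\]

\begin{lemma}
\label{lem:embedding}
Let $(i,j)$ be any random pair of indices, and put $X=x_i$, $Y=y_j$, $f=f_i-\E f_i$, and $h=h_j-\E h_j$. Then
\[
    \|\E fh^{\mathsf T}\|=\dCov(X,Y),\qquad \E\|fh^{\mathsf T}\|^2\leq4\,\omega(X)\omega(Y).
\]
\end{lemma}

\begin{proof}
Double centering gives $\hat a(X,X')=-\langle f,f'\rangle$ and $\hat b(Y,Y')=-\langle h,h'\rangle$, which proves the identity.

Let $g(x)=\E|x-X|$ and $\Delta=\E g(X)$. Then $|f|^2=2g(X)-\Delta$, so $\E|f|^4=4\var g(X)+\Delta^2$. Expanding \eqref{eq:dcov} gives
\[
    0\leq\dCov^2(X,X)=2\sigma^2(X)-\Delta^2-2\var g(X),
\]
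whence $\E|f|^4\leq4\sigma^2(X)$. If $\mathcal A=\diam(\supp X)$, then $|f|^2\leq2\mathcal A-\Delta$ and $\E|f|^2=\Delta$. So also $\E|f|^4\leq\Delta(2\mathcal A-\Delta)\leq\mathcal A^2$. Thus $\E|f|^4\leq4\omega^2(X)$, and likewise for $h$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}
\label{lem:transport}
For every law $Q$ of $\tau$ and every $z>0$,
\[
    (\E K_n)^2\leq\lambda_n\Big(1+\frac1z\Big)\left(\theta\Big(\frac{D(Q)}n\Big)^2+\frac{4\log(1+z)}n\right).
\]
\end{lemma}

\begin{proof}
We may assume by scaling that $\omega(X_n)=\omega(Y_n)=1$, the claim being trivial if either vanishes. Let $\bar f_k$ and $\bar h_k$ be the means of the vectors $f_i$ and $h_j$ unused at time $k$. For $0\leq k\leq n-2$ put
\[
    c_k=\frac{n-k}{n-k-1},\qquad
    \zeta_k=c_k\,(f_{i_{k+1}}-\bar f_k)(h_{\tau(i_{k+1})}-\bar h_k)^{\mathsf T}.
\]
Set $S_0=0$ and $S_{k+1}=S_k+\zeta_k$. By the usual updating formula for a covariance, removing the pair $Z_{k+1}$ decreases the centered sum of products of the unused pairs by $\zeta_k$. That sum vanishes when one pair is left. Hence
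\[
    S_{n-1}=\sum_{i=1}^n(f_i-\bar f_0)(h_{\tau(i)}-\bar h_0)^{\mathsf T},\qquad \|S_{n-1}\|=nK_n.
\]

Let $u_k$ and $v_k$ be the values of $\omega$ for the empirical laws of the unused $x_i$ and the unused $y_j$. Put $w_k=c_k^2u_kv_k$ and $\theta_k=\theta(I(\pi_k))$. Both are $\F_k$-measurable. Passing from indices to points cannot increase mutual information, so Theorem~\ref{thm:main} and Lemma~\ref{lem:embedding} applied to $\pi_k$ give
\begin{equation}
\label{ineq:increments}
    \|\E[\zeta_k\mid\F_k]\|\leq\sqrt{w_k}\,\theta_k,\qquad \E[\|\zeta_k\|^2\mid\F_k]\leq4w_k.
\end{equation}

In either coordinate the unused indices form a uniform subset of size $r=n-k$. The corresponding points have diameter at most that of the whole sample. Their expected empirical variance is that of the whole sample times $\frac{r-1}{r}\cdot\frac n{n-1}\leq1$. Therefore $\E u_k^2\leq1$ and $\E v_k^2\leq1$, and
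\[
    \sum_{k=0}^{n-2}\E w_k\leq\sum_{j=1}^{n-1}\Big(1+\frac1j\Big)^2\leq n+3+2\log n=n\lambda_n.
\]

Set $W_0=n\lambda_n/z$ and $W_{k+1}=W_k+w_k$, so that $\E W_{n-1}\leq(1+z)W_0$. By \eqref{ineq:increments},
\begin{align*}
    \E[\|S_{k+1}\|^2\mid\F_k]&\leq\|S_k\|^2+2\|S_k\|\sqrt{w_k}\,\theta_k+4w_k\\
    &\leq\|S_k\|^2\Big(1+\frac{w_k}{W_k}\Big)+W_k\theta_k^2+4w_k.
\end{align*}
Divide by the $\F_k$-measurable quantity $W_{k+1}$ and use $w_k/W_{k+1}\leq\log(W_{k+1}/W_k)$ to get
\[
    \E\left[\frac{\|S_{k+1}\|^2}{W_{k+1}}\,\middle|\,\F_k\right]\leq\frac{\|S_k\|^2}{W_k}+\theta_k^2+4\log\frac{W_{k+1}}{W_k}.
\]
Take expectations and sum over $k$. By \eqref{eq:chain} and the concavity of $\theta^2$ and of the logarithm,
\[
    \E\frac{\|S_{n-1}\|^2}{W_{n-1}}\leq n\,\theta\Big(\frac{D(Q)}n\Big)^2+4\log(1+z).
\]
The lemma follows from $(\E\|S_{n-1}\|)^2\leq\E W_{n-1}\cdot\E[\|S_{n-1}\|^2/W_{n-1}]$.
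\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Suppose that for some fixed points the event in \eqref{ineq:tail} has probability greater than $e^{-n\psi(t)}$ under a uniform permutation. Let $Q$ be the law conditioned on this event. Then $\theta(D(Q)/n)\leq t$. Lemma~\ref{lem:transport} with $z=nt^2$, together with $\log(1+z)<z$, gives
\[
    (\E K_n)^2<\lambda_n\Big(t^2+\frac{5+4\log(1+nt^2)}n\Big).
\]
This contradicts the choice of $Q$ and proves \eqref{ineq:tail}.

Fix $0<t<1$. For large $n$ define $t_n>0$ by
\[
    \lambda_n\Big(t_n^2+\frac{5+4\log(1+n)}n\Big)=t^2.
\]
Then $t_n=t-O(n^{-1}\log n)$, and \eqref{ineq:tail} gives $\Pr(K_n\geq t)\leq e^{-n\psi(t_n)}$. This is the upper bound in \eqref{eq:exponent}.

For the lower bound let $X$ and $Y$ be independent and uniform on $\{0,1\}$. Put $k=\lfloor n(1-t)/4\rfloor-1$. Consider the $2\times2$ table of counts with both off-diagonal entries equal to $k$ and with diagonal entries differing by at most one. By \eqref{eq:binary}, a sample with this table satisfies
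\[
    2\dCovV_n\geq\frac{(n-2k)^2-1-4k^2}{n^2}\geq t.
\]
The relative frequencies in the table are $(1\pm t)/4+O(1/n)$, so Stirling's formula shows that it has probability $e^{-n\psi(t)+O(\log n)}$. Thus
\begin{equation}
\label{ineq:coins}
    \Pr(2\dCovV_n\geq t)\geq e^{-n\psi(t)-O(\log n)}.
\end{equation}
Since $\omega(X_n),\omega(Y_n)\leq1/2$, we have $K_n\geq2\dCovV_n$, and \eqref{eq:exponent} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:unbiased}}
\label{sec:unbiased}

The smaller spread $s$ cannot replace $\omega$ in Theorem~\ref{thm:sample}. If the $x_i$ and the $y_i$ are the vertices of regular simplices, then $\dCovV_n^2=s(X_n)s(Y_n)$ for every pairing. This is caused by the diagonal terms of the V-statistic, which the unbiased estimator omits.

Let $a$ be a symmetric $n\times n$ matrix with zero diagonal, row means $\bar a_i$, and grand mean $\bar a$, where $n\geq4$. Its double-centered and U-centered versions are
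\begin{align*}
    \widehat A_{ij}&=a_{ij}-\bar a_i-\bar a_j+\bar a,\\
    \widetilde A_{ij}&=a_{ij}-\frac n{n-2}(\bar a_i+\bar a_j)+\frac{n^2}{(n-1)(n-2)}\bar a\qquad(i\neq j).
\end{align*}
Given a second such matrix $b$, put
\[
    T(\tau)=\frac1{n(n-3)}\sum_{i\neq j}\widetilde A_{ij}\widetilde B_{\tau(i)\tau(j)}.
\]
For distance matrices this is the value of $\dCovU_n^2$ on the permuted sample \cite{SR14}. Call $a$ \emph{admissible} if in addition $\frac1n\sum_j(a_{ij}-\bar a_i)^2\leq1$ for every $i$. The distance matrix of the $x_i$ divided by $s(X_n)$ is admissible whenever $s(X_n)>0$.

\begin{lemma}
\label{lem:unbiased}
Fix $0\leq R<\infty$. Uniformly over admissible matrices $a,b$ and laws $Q$ of $\tau$ with $D(Q)\leq nR$,
\[
    \E T(\tau)\leq\theta(R)^2+o(1)\qquad\text{as }n\to\infty.
\]
\end{lemma}

\begin{proof}
We use $Z_k$, $\F_k$, $\pi_k$, and $\rho_k$ from Section~\ref{sec:sample}. The plan is to find an early time at which the next two pairs are nearly independent, and to apply Lemma~\ref{lem:kernels} there. Fix $0<\varepsilon<1/2$ and $\gamma>0$. All error terms are uniform in $a$, $b$, and $Q$.

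Each row of $\widehat A$ is a centered row of $a$ minus the average of all centered rows, so it has Euclidean norm at most $2\sqrt n$. Also $|\bar a_i|=|a_{ii}-\bar a_i|\leq\sqrt n$, whence $\widetilde A_{ij}-\widehat A_{ij}=O(n^{-1/2})$ for $i\neq j$. The same holds for $b$. Define
\[
    \phi\big((i,j),(i',j')\big)=\widehat A_{ii'}\widehat B_{jj'},
\]
so that $|\phi|\leq4n$. By exchangeability, for every $k\leq n-2$,
\begin{equation}
\label{eq:two-pairs}
    \E T(\tau)=\E\phi(Z_{k+1},Z_{k+2})+O(n^{-1/2}).
\end{equation}

\medskip
\noindent\textbf{Step 1: information at early times.}
Let $k\leq\varepsilon n$ and $N=n-k$. Write $I_k=\E I(\pi_k)$, let $L_k=d\pi_k/d\rho_k\leq N$, and put $p_k=\E\pi_k(L_k>n^{1/4})$. Since $x\log x\geq-1$, Markov's inequality gives
\begin{equation}
\label{ineq:heavy}
    p_k\leq\frac{4(I_k+1)}{\log n}.
\end{equation}
Let $k\leq l<n$ and $r=n-l$. By exchangeability $\E[\pi_l\mid\F_k]=\pi_k$. We claim that
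\[
    \E[\rho_l\mid\F_k]\leq\rho_k+\pi_k/r.
\]
Indeed, take indices $i$ and $j$ unused at time $k$ in the first and second coordinates, and condition on $\F_k$ and $\tau$. The expectation of $\rho_l(i,j)$ is $1/(rN)$ if $\tau(i)=j$, and is $(r-1)/(rN(N-1))\leq N^{-2}$ otherwise. The claim follows because $\pi_k(i,j)=\Pr(\tau(i)=j\mid\F_k)/N$.

The joint convexity of relative entropy now yields
\[
    I_l\geq I_k-\E\int\log(1+L_k/r)\,d\pi_k.
\]
The average of $\log(1+L/r)$ over $r=1,\dots,N$ is at most $N^{-1}\log\binom{2N}N\leq2$ when $L\leq N$. It is at most $n^{1/4}(1+\log N)/N=o(1)$ when $L\leq n^{1/4}$. Averaging over $l$ and using \eqref{eq:chain}, we get
\[
    \frac R{1-\varepsilon}\geq I_k-2p_k-o(1).
\]
Together with \eqref{ineq:heavy} this shows that, uniformly in $k\leq\varepsilon n$,
\begin{equation}
\label{ineq:early}
    I_k\leq\frac R{1-\varepsilon}+o(1),\qquad p_k=o(1).
\end{equation}

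\medskip
\noindent\textbf{Step 2: choice of the time.}
We use the entropy telescoping argument known as pinning \cite{Mon08,RT12}. The conditional entropy of $Z_{k+1}$ given $\F_k$ is $H_k=2\log(n-k)-I_k$. By exchangeability,
\[
    I(Z_{k+1};Z_{k+2}\mid\F_k)=H_k-H_{k+1}.
\]
Let $m=\lfloor\varepsilon n\rfloor$. For large $n$, \eqref{ineq:early} gives $H_0-H_m\leq2\log2+I_m\leq2R+2$. We may therefore fix $k<m$ such that
\begin{equation}
\label{ineq:pinning}
    I(Z_{k+1};Z_{k+2}\mid\F_k)\leq\frac{2R+2}m.
\end{equation}

\medskip
\noindent\textbf{Step 3: passage to independent pairs.}
For probability measures $P,P'$ and a bounded function $f$, the variational inequality for relative entropy gives
\[
    \int f\,dP\leq D(P\,\|\,P')+\log\int e^f\,dP'\leq D(P\,\|\,P')+\int(e^f-1)\,dP'.
\]
Let $P$ be the law of $(Z_{k+1},Z_{k+2})$ given $\F_k$, let $P'=\pi_k^{\otimes2}$, and take $f=\gamma\phi/n$. Then $|f|\leq4\gamma$, so $e^f-1\leq f+e^{4\gamma}f^2$. Taking expectations and using \eqref{ineq:pinning}, we obtain
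\begin{equation}
\label{ineq:decoupling}
    \E\phi(Z_{k+1},Z_{k+2})\leq\E\int\phi\,d\pi_k^{\otimes2}+\frac{(2R+2)n}{\gamma m}+\gamma e^{4\gamma}\,\E\int\frac{\phi^2}n\,d\pi_k^{\otimes2}.
\end{equation}

We show that the last expectation is $o(1)$. The set on which $L_k\leq n^{1/4}$ at both arguments contributes at most
\[
    n^{-1/2}\int\phi^2\,d\rho_k^{\otimes2}\leq n^{-1/2}\,\frac{\|\widehat A\|^2\|\widehat B\|^2}{N^4}=O(n^{-1/2}).
\]
On its complement use $\phi^2/n\leq4|\phi|$. For each fixed argument $z$, the Cauchy--Schwarz inequality and the uniformity of the marginals of $\pi_k$ give $\int|\phi(z,\cdot)|\,d\pi_k\leq4n/N\leq8$. So the complement contributes at most $64p_k=o(1)$ in expectation.

\medskip
\noindent\textbf{Step 4: the population bound.}
Let $\hat a$ and $\hat b$ be the double-centered versions of $a$ and $b$ with respect to the marginals of $\pi_k$. They are also the double-centered versions of $\widehat A$ and $\widehat B$. Each row of $\widehat A$ sums to zero, so its mean over the unused indices has absolute value at most $2\sqrt{nk}/N\leq4\sqrt\varepsilon$. Hence $|\hat a-\widehat A|\leq12\sqrt\varepsilon$ on unused pairs of indices, and likewise for $b$. The root mean squares of $\widehat A$ and $\widehat B$ over these pairs are at most $4$. Thus, for an absolute constant $C$,
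\[
    \int\phi\,d\pi_k^{\otimes2}\leq\int\hat a\,\hat b\,d\pi_k^{\otimes2}+C\sqrt\varepsilon.
\]
Each row of $a$ or $b$ has variance at most $n/N\leq1/(1-\varepsilon)$ over the unused indices. By Lemma~\ref{lem:kernels} and the concavity of $\theta^2$, the integral on the right has expectation at most $\theta(I_k)^2/(1-\varepsilon)$.

Combining this with \eqref{eq:two-pairs}, \eqref{ineq:early}, and \eqref{ineq:decoupling} gives
\[
    \limsup_{n\to\infty}\,\sup_{a,b,Q}\E T(\tau)\leq\frac1{1-\varepsilon}\,\theta\Big(\frac R{1-\varepsilon}\Big)^2+C\sqrt\varepsilon+\frac{2R+2}{\gamma\varepsilon}.
\]
Let $\gamma\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Let $0<R<\psi(t)$. Suppose that for infinitely many $n$ there are admissible matrices with $\Pr(T(\tau)\geq t^2)\geq e^{-nR}$ under a uniform permutation. Conditioning on this event and applying Lemma~\ref{lem:unbiased} gives $t\leq\theta(R)$, a contradiction. This proves the upper bound.

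For the lower bound take independent fair coins on $\{0,1\}$. All distances are at most $1$, so $\dCovU_n^2=\dCovV_n^2+O(1/n)$ uniformly over samples, and $s(X_n)s(Y_n)\leq1/4$. If $t<t'<1$ and $n$ is large, then $2\dCovV_n\geq t'$ implies $T_n\geq t^2$. Apply \eqref{ineq:coins} with $t'$ and let $t'$ decrease to $t$.
\end{proof}

The two theorems determine the largest spurious value that can arise when exponentially many features are screened against one response.

\begin{corollary}
Consider $n$ i.i.d.\ observations of $(X^{(1)},\dots,X^{(p)},Y)$, where each $X^{(j)}$ is independent of $Y$ and the laws and dimensions may vary with $n$. Let $K_n^{(j)}$ and $T_n^{(j)}$ be the statistics of $(X^{(j)},Y)$. If $n^{-1}\log p\to R\in(0,\infty)$ then
\[
    \max_{j\leq p}K_n^{(j)}\leq\theta(R)+o_P(1),\qquad \max_{j\leq p}T_n^{(j)}\leq\theta(R)^2+o_P(1).
\]
Both are equalities when all the variables are independent fair coins.
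\end{corollary}

\begin{proof}
If $\theta(R)<1$, apply Theorems~\ref{thm:sample} and~\ref{thm:unbiased} with $\theta(R)<t<1$ and take a union bound. If $\theta(R)=1$, use $K_n\leq1$ for the first inequality. For the second, Lemma~\ref{lem:unbiased} with $R+1$ in place of $R$ shows that $\Pr(T_n\geq1+\delta)<e^{-n(R+1)}$ for each $\delta>0$ and all large $n$, and a union bound again suffices.

For fair coins on $\{0,1\}$, fix $0<t<\theta(R)$ and condition on the responses, whose two values have frequencies $1/2+o_P(1)$. A given feature disagrees with the response on a fraction $(1-t)/2$ of each response class, up to rounding, with probability $e^{-n\psi(t)+o_P(n)}$. These events are conditionally independent and $\psi(t)<R$, so one of them occurs with probability tending to one. For that feature \eqref{eq:binary} gives $K_n^{(j)}=t+o_P(1)$ and $T_n^{(j)}=t^2+o_P(1)$.
\end{proof}

\section{Concluding remarks}

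A normalized distance covariance $t\in(0,1)$ has two sharp interpretations. In the population it guarantees mutual information at least $\psi(t)$. In a sample of size $n$ from independent vectors it is reached with probability at most $e^{-n\psi(t)}$, up to a polynomial factor. Fair coins are extremal in both statements.

Lemmas~\ref{lem:hilbert} and~\ref{lem:kernels} use no geometry and hold for random elements of standard Borel spaces. For kernels with values in $[0,1]$ they show that the Hilbert--Schmidt independence criterion \cite{GBSS05} is at most $\theta(I(X;Y))^2/4$. For Gaussian kernels this value is approached by binary symmetric pairs with distant atoms. Similarly, Lemma~\ref{lem:unbiased} assumes neither a metric nor positive definiteness, so it applies to U-centered Mantel statistics \cite{Man67} built from arbitrary symmetric dissimilarities. We do not know whether the error $o(n)$ in Theorem~\ref{thm:unbiased} can be reduced to $O(\log n)$.

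\end{document}
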